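# Optimal sample complexity and a computational–statistical gap for nonsmooth composite optimization under heavy-tailed noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many samples are needed to find an $\epsilon$-stationary point of $f(\mathbb E[g(x;\xi)])+r(x)$, where $f$ and $r$ are convex and nonsmooth and the noise has a bounded $p$-th moment, $1<p\le 2$. With $q=p/(p-1)$, the best known bound is $\mathcal O(\epsilon^{-2q-1})$. We show that for smoother inner maps the answer depends on the computation allowed. If the Hessian of the inner map is $(p-1)$-Hölder, a two-scale method uses $\mathcal O(\epsilon^{-2q})$ samples, plus a dimension-dependent term of lower order. This rate is optimal, and it equals the cost of one sufficiently accurate function value. We determine the optimal exponent for every Hölder order and find that $p-1$ is the exact threshold. In contrast, unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, no polynomial-time algorithm improves the exponent $2q+1$, for any fixed order of smoothness. Under bounded variance and a Lipschitz Hessian, the statistical exponent is therefore 4, while the polynomial-time exponent is conditionally 5.

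**Keywords:** Heavy-tailed Noise, Stochastic Composite Optimization, Nonsmooth Optimization, Lower Bounds, Computational–Statistical Gap

## 1 Introduction

This paper concerns the nonsmooth composite optimization (NCO) problem

$$\min_{x\in\mathbb R^n}\ \Psi(x):=f(G(x))+r(x),\qquad G(x)=\mathbb E[g(x;\xi)]\in\mathbb R^m. \tag{P}$$

The functions $f$ and $r$ are known, convex and possibly nonsmooth, and the smooth map $G$ is accessed through samples. This is Case II in the terminology of Han, Wang, Xu and Zhang [12]. It covers robust regression, exact penalties for expectation constraints, and the maximum of several expected losses. We use the noise model of [12].

**Assumption 1** *There are $p\in(1,2]$ and $V_g,V_J>0$ such that, at every $x\in\mathbb R^n$, the estimates $g(x;\xi)$ and $\nabla g(x;\xi)$ are unbiased and*
$$\mathbb E\|g(x;\xi)-G(x)\|^p\le V_g^p,\qquad \mathbb E\|\nabla g(x;\xi)-\nabla G(x)\|^p\le V_J^p .$$

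Throughout, $q:=p/(p-1)$. In [12], an $\epsilon$-stationary point is found with $\mathcal O(\epsilon^{-2q-2})$ samples by mini-batching (NSPA-B) and with $\mathcal O(\epsilon^{-2q-1})$ samples by variance reduction (NSPA-SP). Both bounds exceed their counterparts for smooth $f$ by a factor $\epsilon^{-q}$.

These bounds use no smoothness of $G$ beyond a Lipschitz Jacobian. The motivating examples are much smoother: in phase retrieval, blind deconvolution and linear policy evaluation, $G$ is a polynomial of degree at most two. We determine how much of the price of a nonsmooth outer function remains when the inner map has higher-order smoothness.

### 1.1 Related Work

For $p=2$, the rates $\epsilon^{-6}$ and $\epsilon^{-5}$ are due to Zhang and Xiao [25] and Tran-Dinh, Pham and Nguyen [21]. Later work gives operator-norm analyses [23] and momentum methods for coupled finite sums [8]. Chayti and Fakhouri [7] treat heavy tails under a different criterion, a Frank–Wolfe gap on a compact set.

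Higher-order composite models have been studied with exact oracles [6, 10]. In particular, Cartis, Gould and Toint [6] measure optimality by minimizing such a model globally over a ball. We use a measure of this kind to postpone accurate sampling. Our estimators are known ones: tracking values through Jacobians [3, 7], evaluating a derivative at a random point of a segment [13], and spherical smoothing [11].

Hiding information behind a rare event is the standard route to stochastic lower bounds [2, 24]. Hidden descent paths surrounded by a backward flow appear in [14, 15]. The hardness of escaping a degenerate stationary point goes back to Murty and Kabadi [19]; see [1] for recent hardness results on critical points. In our setting a stationary point can be found in time polynomial in $1/\epsilon$, and hardness affects the number of samples. Such gaps are known in learning, under cryptographic assumptions [9, 20] and under worst-case assumptions [5]. Our last step uses a covering argument in the style of [17, 18]. We know of no earlier gap of this kind for (P).

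### 1.2 Contributions

Suppose that $\nabla^2G$ is $\nu$-Hölder with $\nu\in(0,1]$, and put
$$\beta_\nu:=\max\Big\{2q,\ 1+q+\frac{q}{1+\nu}\Big\}.$$
Then $\beta_\nu<2q+1$, and $\beta_\nu=2q$ exactly when $\nu\ge p-1$. Table 1 summarizes our results.

- We give a two-scale model approximation (TSMA) method that uses $\mathcal O(\epsilon^{-\beta_\nu})$ samples, plus a lower-order term that depends on $n$. It needs no mean-Lipschitz condition on the samples. For $p=2$ and a Lipschitz Hessian, it improves $\epsilon^{-5}$ to $\epsilon^{-4}$. Its first phase solves nonconvex subproblems.
- We prove that $\beta_\nu$ is the optimal exponent over all randomized algorithms, for every $p$ and $\nu$.
- We prove that polynomial-time algorithms cannot improve the exponent $2q+1$ unless $\mathsf{NP}\subseteq\mathsf{P/poly}$. This holds for a maximum of smooth losses over a box, on instances that TSMA solves with $\mathcal O(\epsilon^{-2q})$ samples.

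Table 1: Total number of value and Jacobian samples, for $n\le\epsilon^{-1/6}$.

| Algorithms | Assumptions | Sample complexity | $p=2,\ \nu=1$ | Reference |
|---|---|---|---|---|
| NSPA-B | 1, 2 | $\mathcal O(\epsilon^{-2q-2})$ | $\mathcal O(\epsilon^{-6})$ | [12] |
| NSPA-SP | 1, 2, 4 | $\mathcal O(\epsilon^{-2q-1})$ | $\mathcal O(\epsilon^{-5})$ | [12] |
| TSMA | 1, 2, 3 | $\mathcal O(\epsilon^{-\beta_\nu})$ | $\mathcal O(\epsilon^{-4})$ | Thm 1 |
| All | 1–4 | $\widetilde\Omega(\epsilon^{-\beta_\nu})$ | $\Omega(\epsilon^{-4})$ | Thm 2 |
| Polynomial-time, if $\mathsf{NP}\not\subseteq\mathsf{P/poly}$ | 1–4 | exponent $\ge 2q+1$ | exponent $\ge5$ | Thm 3 |

The Jacobian bounds in [12] use a Euclidean martingale inequality. Converting from the spectral norm costs at most a factor $n^{q/2}$ in their Jacobian counts and leaves these totals unchanged.

### 1.3 Notations

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The Jacobian $\nabla G(x)$ is an $n\times m$ matrix, and $\nabla^2G(x)$ is a bilinear map into $\mathbb R^m$. One-sided directional derivatives are written $\Psi'(x;v)$. We set $[T]=\{1,\dots,T\}$ and $u_+=\max\{u,0\}$. Constants in $\mathcal O(\cdot)$ and $\Omega(\cdot)$ do not depend on $\epsilon$, $n$ or $m$. A tilde hides powers of $\log(1/\epsilon)$.

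### 1.4 Outline

Section 2 describes the method, and Section 3 states its sample complexity. Section 4 constructs the hard instances and states both lower bounds. Section 5 discusses what remains open. All proofs are in the appendices.

## 2 The two-scale model approximation method

### 2.1 Challenges of a nonsmooth outer function

Consider $\Psi(x)=|4\epsilon x-\vartheta|$. A change of order $\epsilon^2$ in $\vartheta$ moves the set of $\epsilon$-stationary points off itself. Values of $G$ are therefore needed to accuracy $\epsilon^2$, which costs $\epsilon^{-2q}$ samples. A descent path can have length $1/\epsilon$, and NSPA-SP pays this cost on each unit of length.

We would like to pay it only once. The obstacle is that a point which looks stationary under coarse estimates may be the start of a long descent. We therefore look for a point with a small *local gap*
$$\Gamma(x):=\Psi(x)-\min_{\|z-x\|\le R}\Psi(z),\qquad R\gg\epsilon .$$
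If $\Gamma(x)\lesssim\epsilon R$, then descent from $x$ at slope $\epsilon$ must stop within distance $R$. Certifying this requires values only to accuracy $\epsilon R$, and a quadratic model is that accurate when $R^{1+\nu}\lesssim\epsilon$.

### 2.2 Preliminaries

**Assumption 2** *The function $f$ is convex and $\ell_f$-Lipschitz, and $r$ is proper, closed and convex. The map $G$ is $\ell_G$-Lipschitz with an $L_G$-Lipschitz Jacobian. The initial point satisfies $\Psi(x_1)-\inf\Psi\le\Delta$.*

**Assumption 3** *There are $\nu\in(0,1]$ and $M_G>0$ such that $\|\nabla^2G(x)-\nabla^2G(y)\|\le M_G\|x-y\|^\nu$ for all $x,y$.*

The next condition is required by NSPA-SP. Our method does not use it, but all our hard instances satisfy it.

**Assumption 4** *For all $x,y$,*
$$\mathbb E\|g(x;\xi)-g(y;\xi)\|^p\le\ell_g^p\|x-y\|^p,\qquad \mathbb E\|\nabla g(x;\xi)-\nabla g(y;\xi)\|^p\le L_g^p\|x-y\|^p .$$

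Let $\psi_x(z):=f(G(x)+\nabla G(x)^\top(z-x))+r(z)$. Assumption 2 gives
$$|\Psi(z)-\psi_x(z)|\le\tfrac{\ell_fL_G}{2}\|z-x\|^2,\qquad z\in\operatorname{dom}r. \tag{1}$$
With $\mu=1/(2\ell_fL_G)$, define
$$\hat x=\arg\min_z\Big\{\psi_x(z)+\tfrac1{2\mu}\|z-x\|^2\Big\},\qquad \mathcal G(x)=\frac{x-\hat x}{\mu}\in\partial\psi_x(\hat x). \tag{2}$$
As in [12], a random point $\bar x\in\operatorname{dom}r$ is *$\epsilon$-stationary* if $\mathbb E\|\mathcal G(\bar x)\|\le\epsilon$.

### 2.3 The algorithm

Each call to the following estimators uses fresh independent randomness. The $\alpha_i$ are uniform on $[0,1]$, and the $u_i$ are uniform on the unit sphere.
$$\mathsf V(x;B)=\frac1B\sum_{i=1}^B g(x;\xi_i),\qquad \mathsf J(x;B)=\frac1B\sum_{i=1}^B\nabla g(x;\xi_i),$$
$$\mathsf D(x,y;B)=\frac1B\sum_{i=1}^B\nabla g\big(x+\alpha_i(y-x);\xi_i\big)^\top(y-x),$$
$$\mathsf H(x;B)[d,d']=\frac{n}{2RB}\sum_{i=1}^B\langle u_i,d\rangle\big(\nabla g(x+Ru_i;\xi_i)-\nabla g(x-Ru_i;\xi_i')\big)^\top d' .$$

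**Algorithm 1** TSMA method

**Require:** $x_1$, radii $h\le R$, tolerance $\theta$, integers $T,\tau,K$, and batch sizes $A,B_1,B_2,S_1,S_2$.

*Phase I.* For $t=1,\dots,T$:

1. If $\tau$ divides $t-1$, set $\tilde g_t=\mathsf V(x_t;B_1)$. Otherwise set $\tilde g_t=\tilde g_{t-1}+\mathsf D(x_{t-1},x_t;S_1)$.
2. Set $\tilde J_t=\mathsf J(x_t;A)$ and $\tilde H_t=\mathsf H(x_t;A)$.
3. Set $x_{t+1}=x_t+d_t$, where $d_t$ solves the following problem globally, up to additive error $\ell_f\theta R$:
$$\min_{\|d\|\le R}\ f\big(\tilde g_t+\tilde J_t^\top d+\tfrac12\tilde H_t[d,d]\big)+r(x_t+d). \tag{3}$$

*Phase II.* Draw $y_0$ uniformly from $x_1,\dots,x_T$. For $j=0,\dots,K-1$:

1. If $j=0$, set $\bar g_0=\mathsf V(y_0;B_2)$. Otherwise set $\bar g_j=\bar g_{j-1}+\mathsf D(y_{j-1},y_j;S_2)$.
2. Set $\bar J_j=\mathsf J(y_j;A)$.
3. Let $y_{j+1}$ minimize $f(\bar g_j+\bar J_j^\top(z-y_j))+r(z)$ over $\|z-y_j\|\le h$.

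**Return** $\bar x$ drawn uniformly from $y_0,\dots,y_{K-1}$.

The step bounds play the role of the normalization in [12], so that only first moments of the errors are needed. They also keep Phase II inside the ball certified by Phase I.

## 3 The upper bound

Put $\bar V=V_J+L_G$. We first bound the estimation errors.

**Lemma 1** *Suppose Assumptions 1, 2 and 3 hold and $R\le1$.*

*(a) Let $v_0,v_1,\dots$ be chosen adaptively with $\|v_i-v_{i-1}\|\le\varrho\le1$. For every $k\ge0$,*
$$\mathbb E\Big\|\mathsf V(v_0;B)+\sum_{i=1}^k\mathsf D(v_{i-1},v_i;S)-G(v_k)\Big\|\le2V_gB^{-1/q}+2\bar V\varrho\,k^{1/p}S^{-1/q}.$$

*(b) For every $x$,*
$$\mathbb E\|\mathsf J(x;A)-\nabla G(x)\|\le\frac{2\sqrt n\,\bar V}{A^{1/q}},\qquad \mathbb E\|\mathsf H(x;A)-\nabla^2G(x)\|\le M_GR^\nu+\frac{4n^{3/2}\bar V}{RA^{1/q}} .$$

The errors of the two phases enter through
$$e_t=\ell_f\Big(\|\tilde g_t-G(x_t)\|+R\|\tilde J_t-\nabla G(x_t)\|+\tfrac{R^2}2\|\tilde H_t-\nabla^2G(x_t)\|+\tfrac{M_G}2R^{2+\nu}\Big),$$
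$$\bar e_j=\ell_f\big(\|\bar g_j-G(y_j)\|+h\|\bar J_j-\nabla G(y_j)\|\big).$$

**Lemma 2** *Suppose Assumptions 2 and 3 hold, $h=\mu\epsilon$ and $Kh\le R$. Then*
$$\mathbb E\|\mathcal G(\bar x)\|\le\frac1{Kh}\Big(\frac\Delta T+\ell_f\theta R+\frac2T\sum_{t=1}^T\mathbb Ee_t\Big)+\frac2{Kh}\sum_{j=0}^{K-1}\mathbb E\bar e_j+\frac\epsilon2 .$$

**Theorem 1** *Suppose Assumptions 1, 2 and 3 hold. Let*
$$\theta=\frac{\epsilon}{52\ell_f},\qquad h=\mu\epsilon,\qquad R=(\theta/M_G)^{1/(1+\nu)},$$
*with $\epsilon$ small enough that $h\le R\le1$. Choose*
$$T=\Big\lceil\frac{\Delta}{\ell_f\theta R}\Big\rceil,\quad \tau=\Big\lceil\frac1R\Big\rceil,\quad K=\Big\lfloor\frac Rh\Big\rfloor,\quad A=\Big\lceil\Big(\frac{4n^{3/2}\bar V}\theta\Big)^q\Big\rceil,$$
$$B_1=\Big\lceil\Big(\frac{2V_g}{\theta R}\Big)^q\Big\rceil,\quad B_2=\Big\lceil\Big(\frac{2V_g}{\theta h}\Big)^q\Big\rceil,\quad S_1=\Big\lceil\Big(\frac{2\bar V}\theta\Big)^q\tau^{q-1}\Big\rceil,\quad S_2=\Big\lceil\Big(\frac{2\bar V}\theta\Big)^qK^{q-1}\Big\rceil .$$
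*Then TSMA returns an $\epsilon$-stationary point, and its total number of samples is*
$$\mathcal O\Big(\epsilon^{-2q}+\epsilon^{-1-q-\frac q{1+\nu}}+n^{3q/2}\epsilon^{-1-q-\frac1{1+\nu}}\Big).$$
*This is $\mathcal O(\epsilon^{-\beta_\nu})$ whenever $n\le\epsilon^{-1/6}$, for every $m$.*

**Remark 1** *For fixed $n$ and $\nu>p-1$, all but a vanishing fraction of the samples go into the single estimate $\mathsf V(y_0;B_2)$. The dimension enters only through Lemma 1(b). If unbiased Jacobian and Hessian samples with bounded $p$-th central moments in the Frobenius norm are available, their sample means can replace $\mathsf J$ and $\mathsf H$, and the factor $n^{3q/2}$ disappears.*

**Remark 2** *Subproblem (3) uses no samples, but it is nonconvex. For $f=\max$ over a box and fixed $n$, a grid of polynomial size suffices to solve it. For $f=\max$, $r\equiv0$ and fixed $m$, it splits into $m$ quadratic programs with a fixed number of quadratic constraints, one of them a ball. These can be solved to any tolerance in polynomial time [4]. Theorem 3 shows that an efficient substitute is unlikely to exist in general.*

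## 4 The lower bounds

Let $\mathcal P_\nu$ be the class of instances that satisfy Assumptions 1–4 with all of $V_g,V_J,\ell_f,\ell_G,L_G,M_G,\ell_g,L_g,\Delta$ equal to one, and in which

- $f(y)=\max_jy_j$;
- $r$ is the indicator of a box with integer vertices that contains $x_1=0$.

Thus $\mu=1/2$. For an integer $s\ge3$, let $\mathcal P^{(s)}\subset\mathcal P_1$ consist of the instances in which $g(\cdot;\xi)$ is $C^s$ and the derivatives of $G$ of orders $1,\dots,s$ have norm at most one.

Algorithms may be adaptive and randomized. A query specifies any point of $\mathbb R^n$ and a fresh or previously used sample. It returns the value and Jacobian of $g(\cdot;\xi)$, and on $\mathcal P^{(s)}$ it may return all derivatives up to order $s$. Each query counts as one sample. A *polynomial-time* algorithm is a probabilistic Turing machine that makes rational queries, reads as many digits of the answers as it wishes, and runs in time polynomial in $n$, $m$, $1/\epsilon$ and the bit length of the box.

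### 4.1 Locks and chains

Both lower bounds chain together $T$ small problems, which we call locks. Fix integers $N\ge2$ and $T\ge1000N$, and put $\eta=1/T$.

**Locks.** A *register* is a vector $z\in\mathbb R^{2N}$ indexed by the literals of $N$ Boolean variables. Its feasible set is $\mathcal Z=[0,1]^{2N}$. A *key* is a truth assignment, identified with the indicator vector $w$ of its true literals.

Given $w$, let $a_i$ and $b_i$ be the coordinates of $z$ at the true and the false literal of variable $i$, and let $\underline a=\min_ia_i$. We say that $z$ *names* $w$ if $a_i>b_i$ for all $i$. A register names at most one key, and it names $w$ whenever $\|z-w\|<1/\sqrt2$.

The lock with key $w$ is $\Lambda=U+\Theta$, where
$$U(z)=\sum_{i}a_ib_i+\frac\eta{2N}\sum_i(a_i+b_i),\qquad \Theta(z)=\eta(\rho-\underline a)_+-W(z).$$
The function $U$ does not depend on $w$. We call $\eta(\rho-\underline a)_+$ the *hint* and $W$ the *reward*. There are two kinds of reward.

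- *Hidden reward.* Let $\rho=\eta^{1/(1+\nu)}$, and let $\zeta_1,\dots,\zeta_N$ be independent with a fixed $C^\infty$ density supported in $[1/2,1]$. Put
$$W(z)=\eta\,\mathbb E\Big[\big(\min_i(a_i-b_i-\rho\zeta_i)\big)_+\Big].$$
- *Formula reward.* Let $\rho=18\eta$, and let $\Phi$ be a 3-CNF formula whose only satisfying assignment is $w$. Add the $N$ tautological clauses $X_i\vee\neg X_i$, and repeat clauses until there are exactly $8N^3$. Put
$$\sigma_C(z)=\sum_{l\in C}z_l,\qquad\sigma=\min_{C\in\Phi}\sigma_C,\qquad W=\min\{\sigma^2/18,\ \eta\sigma\}.$$

On $\mathcal Z$, each reward is a minimum of smooth pieces $W_\alpha$. The hidden reward has one piece. The formula reward has the pieces $\sigma_C^2/18$ and $\eta\sigma_C$, which can be evaluated without knowing $w$.

Without the hint, the origin is a local minimizer of $\Lambda$. The hint has size only $\eta\rho$, yet the full lock has no stationary point away from the key.

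**Lemma 3** *For either reward, $|\Theta|\le2\eta$ on $\mathcal Z$, and $\Theta$ is $1$-Lipschitz there in $\|\cdot\|_\infty$. At every $z\in\mathcal Z$ with $\|z-w\|>1/6$, there is a feasible direction $v\ne0$ such that*
$$\Lambda'(z;v)\le-\frac\eta{4N}\|v\|,\qquad\text{and}\qquad\langle v,z-w\rangle\le0\ \text{ if }\|z-w\|<1/3 .$$

**Chains.** Take $T$ locks of the same kind, with keys $w_k$ and parts $\Theta_k$. The variable is
$$x=(t,z^{\rm odd},z^{\rm even})\in\mathcal X:=[0,2T-1]\times\mathcal Z\times\mathcal Z,$$
so $n=4N+1$. We call $t$ the clock, and write $z^{(k)}$ for the register with the parity of $k$.

Let $\chi$ be the $C^s$ step function that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\chi'(u)$ proportional to $u^s(1-u)^s$ in between. For hidden rewards take $s=3$. Fix an integer $c_\chi\ge\max\chi'$. The function $\phi(u)=1-\chi(12u-1/3)$ equals $1$ for $u\le1/36$ and $0$ for $u\ge1/9$. Define windows and gates by
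$$\lambda_k(t)=\chi(t-2k+3)-\chi(t-2k+1),$$
$$F_k(x)=1-\chi(t-2k+2)\Big[1-\phi\Big(\big(1-\chi(t-2k-1)\big)\|z^{(k)}-w_k\|^2\Big)\Big].$$
With $\delta=16c_\chi\eta$ and $\kappa=37c_\chi N$, set
$$\widehat\Psi=\delta t-FE,\qquad F=\prod_{k=1}^TF_k,\qquad E=45N\kappa+2\delta t-U(z^{\rm odd})-U(z^{\rm even})-\sum_{k=1}^T\lambda_k(t)\Theta_k(z^{(k)}). \tag{4}$$

Where $F=1$, descent moves the clock forward. Where $F=0$, the function is $\delta t$, and descent moves the clock backward. Gate $k$ closes during $[2k-2,2k-1]$ unless its register holds $w_k$. It reopens during $[2k+1,2k+2]$, which frees that register for lock $k+2$. This reuse keeps the dimension independent of $T$.

**The oracle.** Let $\pi$ be the power of two in $[(\eta\rho)^q,2(\eta\rho)^q)$, and let $\xi=(\xi_1,\dots,\xi_T)$ have independent Bernoulli$(\pi)$ coordinates. Consider pairs $\iota=(\alpha,l)$, where $\alpha$ indexes a piece of the reward and $l$ is a literal or $0$. With the convention $w_{k,0}=z_0=0$, put
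$$\Theta_{k,\iota}(z;\xi)=\eta\big(\rho\,w_{k,l}\,\xi_k/\pi-z_l\big)-W_{k,\alpha}(z). \tag{5}$$
Then $\max_\iota\mathbb E\,\Theta_{k,\iota}=\Theta_k$ on $\mathcal Z$.

Let $\omega(x)=\prod_i\chi(x_i+1)\chi(\bar u_i+1-x_i)$, where the $\bar u_i$ are the upper bounds of $\mathcal X$. The map $g(\cdot;\xi)$ has one component for each pair $(\iota^{\rm odd},\iota^{\rm even})$. This component is $\omega/Z$ times the function $\widehat\Psi$ in (4), with each $\Theta_k$ replaced by $\Theta_{k,\iota^{(k)}}$. The scale $Z$ is fixed in Lemma 4.

On $\mathcal X$ we have $\omega=1$ and $F\lambda_k\ge0$, and at most one window of each parity is nonzero. Hence $\Psi=\max_jG_j=\widehat\Psi/Z$ on $\mathcal X$. The range dimension $m$ is polynomial in $N$.

**Lemma 4** *There are integers $c_1$ and $c$, depending only on $s$, such that the following hold for $Z=N^{c_1}$ and $T\ge N^c$.*

*(a) The chain belongs to $\mathcal P_\nu$ for hidden rewards, and to $\mathcal P^{(s)}$ for formula rewards.*

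*(b) If $\|\mathcal G(x)\|\le2/(TN^c)$, then the register $z^{(T)}$ of $x$ names $w_T$.*

For $j\in[T]$, define the truncated oracle $g^{<j}$ by making three changes for every $k\ge j$:

- replace $F_k$ by $1-\chi(t-2k+2)$;
- replace $w_{k,l}$ by $0$ in (5);
- replace a hidden reward $W_k$ by $0$, and leave a formula reward unchanged.

This oracle is determined by $w_1,\dots,w_{j-1}$ and the formulas, if there are any. Run an algorithm with $g^{<j}$, stopping it if it exceeds its budget. Let $\mathcal L_j$ be the list of keys named by the registers of its queries and its output.

**Lemma 5** *In the setting of Lemma 4, suppose that an algorithm finds an $\epsilon$-stationary point of a chain, with $\epsilon\le1/(TN^c)$, using at most $T/(8\pi)$ samples. Then*
$$\sum_{1\le j\le k\le T}\Pr[w_k\in\mathcal L_j]\ge\frac14 .$$

In words, an algorithm with few samples must find some key without its hint.

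### 4.2 The unrestricted case

With hidden rewards, such a key can only be guessed.

**Theorem 2** *Let $p\in(1,2]$ and $\nu\in(0,1]$, and let $\epsilon$ be sufficiently small. Any algorithm that finds an $\epsilon$-stationary point of every instance in $\mathcal P_\nu$ needs*

*(a) $\Omega(\epsilon^{-2q})$ samples, already for $n=1$, $m=2$ and affine $G$;*

*(b) $\widetilde\Omega(\epsilon^{-1-q-q/(1+\nu)})$ samples, already for $n=\mathcal O(\log(1/\epsilon))$.*

Thus, for $n\le\epsilon^{-1/6}$, Theorem 1 is optimal up to a constant when $\nu\ge p-1$. For $\nu<p-1$ it is optimal up to logarithms in the worst case over these dimensions.

### 4.3 The polynomial-time case

With formula rewards, finding such a key means solving a satisfiability problem.

**Theorem 3** *Fix $p\in(1,2]$, an integer $s\ge3$, $\gamma>0$ and $\beta<2q+1$. Suppose that, for all small $\epsilon$, a polynomial-time algorithm finds an $\epsilon$-stationary point of every instance in $\mathcal P^{(s)}$ with $n,m\le\epsilon^{-\gamma}$, using $\mathcal O(\epsilon^{-\beta})$ samples. Then $\mathsf{NP}\subseteq\mathsf{P/poly}$.*

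**Remark 3** *For $\gamma\le1/6$, TSMA solves the same instances with $\mathcal O(\epsilon^{-2q})$ first-order samples. NSPA-SP solves them with $\mathcal O(\epsilon^{-2q-1})$ samples [12, Theorem 7], and its subproblems on this class are convex quadratic programs. Both ends of the gap are therefore attained. Since $\gamma$ is arbitrary, Theorem 3 also covers sample bounds with any polynomial factor in $n$ and $m$.*

## 5 Conclusions and discussions

Once the inner map has $1+p$ derivatives, solving (P) requires no more samples, in order, than estimating $G$ at one point to accuracy $\epsilon^2$. The additional factor $1/\epsilon$ paid by variance-reduced prox-linear methods is then a computational cost. Unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, neither further smoothness nor higher-order oracles let an efficient method reduce its exponent.

The first-order bound in Theorem 1 is not dimension-free, and we do not know the best dependence on $n$. The instances of Theorem 3 have growing $n$ and $m$, so structured problems beyond those in Remark 2 may admit efficient methods with exponent $2q$. Finally, TSMA uses large batches, and we do not address the small-batch question raised in [12].

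## A Technical Lemmas

**Lemma 6** *[16, Lemma 10] If $M_1,\dots,M_k$ are martingale differences in a Euclidean space with finite $p$-th moments, $p\in(1,2]$, then $\mathbb E\|\sum_iM_i\|^p\le2\sum_i\mathbb E\|M_i\|^p$.*

**Lemma 7** *[22] There is a randomized polynomial-time map on 3-CNF formulas that preserves unsatisfiability, and that sends a satisfiable formula in $N$ variables to a uniquely satisfiable one with probability $\Omega(1/N)$.*

The next fact is standard. We include a proof to fix the constants.

**Lemma 8** *For an instance in $\mathcal P_\nu$ and any $x$, there is a feasible $y$ with $\|y-x\|\le3\|\mathcal G(x)\|$ such that $\Psi'(y;v)\ge-6\|\mathcal G(x)\|\,\|v\|$ for all feasible directions $v$.*

*Proof.* Let $y$ minimize $\Psi(\cdot)+\|\cdot-x\|^2$. Put $a=\|y-x\|$ and $b=\|\hat x-x\|=\|\mathcal G(x)\|/2$. By (1) and (2),
$$\psi_x(\hat x)-2b(a+b)+\tfrac12a^2\le\Psi(y)+a^2\le\Psi(\hat x)+b^2\le\psi_x(\hat x)+\tfrac32b^2 .$$
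Hence $a^2-4ab-7b^2\le0$, so $a\le6b$. Optimality of $y$ gives $\Psi'(y;v)\ge-2a\|v\|$. □

## B Proofs in Section 3

### B.1 Proof of Lemma 1

(a) Lemma 6 and Jensen's inequality bound the expected error of $\mathsf V$ by $2V_gB^{-1/q}$.

Let $d=v_i-v_{i-1}$. Given the past, the vector $\nabla g(v_{i-1}+\alpha d;\xi)^\top d$ has mean $G(v_i)-G(v_{i-1})$. Its deviation from that mean has $L^p$ norm at most $(V_J+L_G\|d\|)\|d\|\le\bar V\varrho$. The total error of the $\mathsf D$ terms is therefore a sum of $kS$ martingale differences, each of $L^p$ norm at most $\bar V\varrho/S$. By Lemma 6, its expected norm is at most $(2kS)^{1/p}\bar V\varrho/S$.

(b) An $n\times m$ matrix satisfies $\|\cdot\|\le\|\cdot\|_F\le\sqrt n\|\cdot\|$. Lemma 6 in the Frobenius norm gives the first bound.

By symmetry of $u_i$ and the divergence theorem, $\mathbb E\,\mathsf H(x;A)$ is the average of $\nabla^2G$ over the ball of radius $R$ around $x$. It is thus within $M_GR^\nu$ of $\nabla^2G(x)$. Each of the $A$ independent tensors being averaged has Frobenius norm bounded in $L^p$ by
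$$\frac{n^{3/2}}{2R}(2V_J+2L_GR)\le\frac{n^{3/2}\bar V}R .$$
Centering at most doubles this bound, and Lemma 6 completes the proof. □

### B.2 Proof of Lemma 2

By Taylor's theorem, the objective of (3) differs from $\Psi(x_t+d)$ by at most $e_t$ at all feasible $d$. Therefore
$$\Psi(x_{t+1})\le\Psi(x_t)-\Gamma(x_t)+2e_t+\ell_f\theta R .$$
Averaging over $t$ gives
$$\mathbb E\,\Gamma(y_0)\le\frac\Delta T+\ell_f\theta R+\frac2T\sum_{t=1}^T\mathbb Ee_t . \tag{6}$$

For Phase II, write $y=y_j$ and $\mathcal G=\mathcal G(y)$. By (2), $\psi_y(\hat y)\le\Psi(y)-\mu\|\mathcal G\|^2$. The point $z=y+\min\{1,\epsilon/\|\mathcal G\|\}(\hat y-y)$ lies within distance $h$ of $y$. By convexity,
$$\psi_y(z)\le\Psi(y)-\mu\min\{\|\mathcal G\|^2,\epsilon\|\mathcal G\|\}\le\Psi(y)-h\big(\|\mathcal G\|-\epsilon/4\big).$$
On the ball of radius $h$, the estimated linear model differs from $\psi_y$ by at most $\bar e_j$. So $\psi_y(y_{j+1})\le\psi_y(z)+2\bar e_j$. By (1), $\Psi(y_{j+1})\le\psi_y(y_{j+1})+h\epsilon/4$. Combining these bounds,
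$$\|\mathcal G(y_j)\|\le\frac{\Psi(y_j)-\Psi(y_{j+1})+2\bar e_j}{h}+\frac\epsilon2 .$$
Since $\|y_K-y_0\|\le Kh\le R$, we have $\Psi(y_0)-\Psi(y_K)\le\Gamma(y_0)$. Average over $j$ and apply (6). □

### B.3 Proof of Theorem 1

Note that $q/p=q-1$. By Lemma 1 and the parameter choices,
$$\mathbb Ee_t\le\ell_f\Big(\frac{2V_g}{B_1^{1/q}}+\frac{2\bar VR\tau^{1/p}}{S_1^{1/q}}+\frac{4n^{3/2}\bar VR}{A^{1/q}}+M_GR^{2+\nu}\Big)\le4\ell_f\theta R,$$
$$\mathbb E\bar e_j\le\ell_f\Big(\frac{2V_g}{B_2^{1/q}}+\frac{2\bar VhK^{1/p}}{S_2^{1/q}}+\frac{2\sqrt n\,\bar Vh}{A^{1/q}}\Big)\le3\ell_f\theta h .$$
Since $Kh\ge R/2$, Lemma 2 gives $\mathbb E\|\mathcal G(\bar x)\|\le20\ell_f\theta+6\ell_f\theta+\epsilon/2=\epsilon$.

The number of value samples is
$$\lceil T/\tau\rceil B_1+B_2=\mathcal O\big(\epsilon^{-1}(\epsilon R)^{-q}+\epsilon^{-2q}\big).$$
The number of Jacobian samples is at most
$$TS_1+KS_2+(3T+K)A=\mathcal O\big(\epsilon^{-1}(\epsilon R)^{-q}+R^q\epsilon^{-2q}+n^{3q/2}\epsilon^{-1-q}R^{-1}\big).$$
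Substituting $R\asymp\epsilon^{1/(1+\nu)}$ gives the stated count. If $n\le\epsilon^{-1/6}$, then $n^{3q/2}\le\epsilon^{-q/4}\le\epsilon^{-(q-1)/(1+\nu)}$, because $q\ge2$ and $\nu\le1$. The third term in the theorem is then at most the second. □

## C Proofs in Section 4

### C.1 Proof of Lemma 3

On $\mathcal Z$, the hint lies in $[0,\eta]$ and the reward lies in $[0,2\eta]$. For the formula reward this uses $\sigma\le2$, which follows from the tautological clauses. In $\|\cdot\|_\infty$, the hint is $\eta$-Lipschitz and either reward is $6\eta$-Lipschitz. This proves the first two claims.

Each direction below points toward a point of $\mathcal Z$, so it is feasible. We bound $\Lambda'$ in terms of $\|v\|_1\ge\|v\|$.

*Hidden reward.* The reward is nondecreasing in $a$ and nonincreasing in $b$. If $b\ne0$, move toward the point with the same $a$ and with $b=0$. The hint is constant, the reward does not decrease, and $U'\le-\frac\eta{2N}\|v\|_1$.

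If $b=0$, take $v=w-z$. Then $U'\le\frac\eta2(1-\underline a)$ and $\|v\|_1\le N(1-\underline a)$.

- If $\underline a<\rho$, the hint has derivative $-\eta(1-\underline a)$, and the reward does not decrease.
- If $\underline a\ge\rho$, the hint vanishes along the segment and the positive part in $W$ can be dropped. So $W$ is concave there, and $W'\ge W(w)-W(z)\ge\eta(1-\rho-\underline a)$.

Since $\rho\le\sqrt\eta\le1/(24\sqrt N)$ and $1-\underline a\ge1/(6\sqrt N)$, both cases give $\Lambda'\le-\frac\eta4(1-\underline a)$. All these directions satisfy $\langle v,z-w\rangle\le0$.

*Formula reward.* The function $\sigma$ is concave, and $\sigma(uw)=u$ for $u\ge0$. If $i^*$ attains $\underline a$, then $\underline a\le\sigma\le\underline a+b_{i^*}$. We claim that
$$\sum_ia_ib_i\ge\frac{\sigma(\sigma-\underline a)}9 . \tag{7}$$
If $\underline a\ge\sigma/3$, the term $i^*$ suffices. Otherwise consider the literals $l$ with $z_l\ge\sigma/3$. They meet every clause, including the tautologies, and they omit a true literal of $w$. If they contained no complementary pair, they would form a second satisfying assignment. Hence $a_ib_i\ge\sigma^2/9$ for some $i$, which proves (7).

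*Case 1: $\|z-w\|<1/3$.* Take $v=w-z$. Here $\sigma\ge\underline a>2/3>\rho$, so locally the hint vanishes and $W=\eta\sigma$. Concavity gives $\sigma'\ge1-\sigma\ge1-\underline a-\|b\|_1$. Also,
$$U'\le\sum_i(1-2a_i)b_i+\tfrac\eta2(1-\underline a)\le-\tfrac13\|b\|_1+\tfrac\eta2(1-\underline a).$$
Therefore $\Lambda'\le-(\frac13-\eta)\|b\|_1-\frac\eta2(1-\underline a)\le-\frac\eta{2N}\|v\|_1$.

*Case 2: $\|z-w\|\ge1/3$ and $z\ne\underline aw$.* Take $v=\underline aw-z$, whose entries are nonpositive. The hint is constant along the segment, and
$$U'\le-\sum_ia_ib_i-\frac\eta{2N}\|v\|_1 .$$
Concavity gives $\sigma'\ge\underline a-\sigma$. As a function of $\sigma$, the reward is nondecreasing with one-sided slopes at most $\sigma/9$. Thus $W'\ge-\sigma(\sigma-\underline a)/9$, and (7) gives $\Lambda'\le-\frac\eta{2N}\|v\|_1$.

*Case 3: $z=uw$ with $u<1$.* Take $v=(1-u)w$. The function
$$\Lambda(uw)=\eta u/2+\eta(\rho-u)_+-\min\{u^2/18,\eta u\}$$
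has right derivative at most $-\eta/2$, by the hint if $u<\rho$ and by the reward if $u\ge\rho$. Again $\Lambda'\le-\frac\eta{2N}\|v\|_1$. □

### C.2 Proof of Lemma 4

(a) On the support of $\omega$ we have $|\delta t|\le32c_\chi$. Near any point, at most three gates differ from $1$ and at most two windows differ from $0$. So on this support, the functions $\delta t$, $\omega$, $F$, $\lambda_k$, $U$ and the formula pieces have all derivatives of order at most $s$ bounded by a polynomial in $N$ that does not depend on $T$.

As a function of $a-b$, a hidden reward is $\eta$ times the convolution of a $1$-Lipschitz function with a smooth product kernel of width $\rho$. Its partial derivatives of order $j\in\{1,2,3\}$ are therefore $\mathcal O(\eta\rho^{1-j})$. Those of orders one and two are bounded, and
$$\|\nabla^2W(z)-\nabla^2W(z')\|\le\operatorname{poly}(N)\,\frac\eta\rho\min\Big\{1,\frac{\|z-z'\|}\rho\Big\}\le\operatorname{poly}(N)\,\|z-z'\|^\nu,$$
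because $\rho^{1+\nu}=\eta$.

By (5), we can write
$$g(x;\xi)=G(x)+\sum_k(\xi_k/\pi-1)H_k(x),$$
where the components of $H_k$ are $\eta\rho\,w_{k,l}\,\omega F\lambda_k/Z$. Since $n$ and $m$ are polynomial in $N$, the product rule gives an integer $c_1$ for which $Z=N^{c_1}$ ensures the following:

- $G$ and its first two derivatives have norm at most $1/2$;
- $G$ satisfies the Hölder or higher-derivative bounds of the class;
- each $H_k$ and its first two derivatives have norm at most $\eta\rho/8$.

The first item gives Assumption 2. At each point at most two $H_k$ contribute, and $\|\xi_k/\pi-1\|_{L^p}\le2\pi^{-1/q}\le2/(\eta\rho)$. Hence $g-G$ and its first two derivatives have $L^p$ norm at most $1/2$. This gives Assumption 1. Integrating along segments and using Minkowski's inequality gives Assumption 4.

(b) We first prove the following claim. *At every $x\in\mathcal X$ with $\|z^{(T)}-w_T\|\ge1/3$, there is a feasible direction $v\ne0$ with*
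$$\widehat\Psi'(x;v)\le-\frac{\eta}{7N^2}\|v\| . \tag{8}$$

A dot denotes the derivative along $v$, so that $\widehat\Psi'(x;v)=\delta\dot t-\dot FE-F\dot E$. By Lemma 3, on $\mathcal X$ we have
$$E\ge40N\kappa,\qquad|\partial_tE-2\delta|\le4c_\chi\eta=\delta/4 .$$
The function $\chi$ is convex on $[0,1/2]$ and satisfies $\chi(1-u)=1-\chi(u)$, so $\chi'\ge2\min\{\chi,1-\chi\}$. It follows that
$$\chi'\ge\chi(1-\chi),\qquad-2u\phi'(u)\ge\phi(u)(1-\phi(u)). \tag{9}$$

*Case 1: $F\le3/4$.* Since $F=1$ at $t=0$, we have $t\in(2k-2,2k]$ for some $k\in[T]$. On this interval $F=F_{k-1}F_k$, with $F_0:=1$. Take $\dot t=-1$ and $\dot z^{(j)}=\kappa(w_j-z^{(j)})$ for $j\in\{k-1,k\}\cap[T]$. This direction is feasible, and $\|v\|\le3\kappa\sqrt N$. We show that
$$\dot F_j\ge F_j(1-F_j). \tag{10}$$

If $t\le2j+1$, then $1-F_j=XY$, where $X=\chi(t-2j+2)$ and $Y=1-\phi(\|z^{(j)}-w_j\|^2)$. By (9), $\dot X\le-X(1-X)$ and $\dot Y\le-Y(1-Y)$. Hence
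$$\dot F_j\ge XY(2-X-Y)\ge XY(1-XY),$$
which is (10).

If $t>2j+1$, then $F_j=\phi(u)$ with $u=(1-\chi(t-2j-1))\|z^{(j)}-w_j\|^2$. For $u\le1/36$, both sides of (10) vanish. For $u>1/36$, we have $\dot u\le2Nc_\chi-2\kappa u\le-2u$, and (9) gives (10).

Consequently,
$$\dot F\ge F(2-F_{k-1}-F_k)\ge F(1-F)\ge F/4 .$$
The partial derivatives of $U$ lie in $[0,2]$, and each register coordinate moves at speed at most $\kappa$. Thus $|\dot E|\le9\delta/4+8N\kappa+\kappa\le10N\kappa$. We conclude that
$$\widehat\Psi'(x;v)\le-\delta-F(E/4-10N\kappa)\le-\delta,$$
which implies (8).

*Case 2: $F>3/4$.* Then $t<2T-1$, since otherwise $F_T=0$. Choose $k$ with $t\in[2k-2,2k)$.

Suppose that $t\ge2k-1$ or $\|z^{(k)}-w_k\|\le1/6$. Advance the clock at unit speed and keep the registers fixed. Then $F_k$ is constant and $F_{k-1}$ is nondecreasing. Hence $\widehat\Psi'(x;v)\le\delta-\frac34\cdot\frac74\delta=-\frac5{16}\delta$.

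Otherwise $\lambda_k(t)=1$, all other windows vanish, and $\|z^{(k)}-w_k\|>1/6$. Move only $z^{(k)}$, in the direction given by Lemma 3. We have $\dot F\ge0$, because either $\langle v,z^{(k)}-w_k\rangle\le0$ or $\phi'(\|z^{(k)}-w_k\|^2)=0$. Also $\dot E\ge\frac\eta{4N}\|v\|$. Hence $\widehat\Psi'(x;v)\le-\frac{3\eta}{16N}\|v\|$. This proves the claim.

Now choose $c$ so that $N^c>84N^2Z$ and $N^c\ge1000N$ for all $N\ge2$. Suppose that $\|\mathcal G(x)\|\le2\eta/N^c$, and let $y$ be given by Lemma 8. At $y$, every feasible direction $v\ne0$ satisfies
$$\widehat\Psi'(y;v)\ge-\frac{12Z\eta}{N^c}\|v\|>-\frac{\eta}{7N^2}\|v\| .$$
By the claim, the register $z^{(T)}$ of $y$ is within $1/3$ of $w_T$. Since $\|x-y\|\le1/6$, the same register of $x$ names $w_T$. □

### C.3 Proof of Lemma 5

Use the same samples and internal randomness for the true run and all truncated runs.

Say that a query *examines* the coordinate $\xi_k$ of its sample if its clock lies in $[2k-3,2k]$, the support of $\lambda_k$. A query examines at most two coordinates, and its answer depends on no others. When a coordinate is first examined, it is Bernoulli$(\pi)$ and independent of the past. In the true run, the expected number of distinct examined coordinates equal to $1$ is thus at most $2\pi\cdot T/(8\pi)=T/4$. By Markov's inequality, with probability at least $3/4$ there is an index $j$ such that every examined $\xi_j$ is $0$.

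By Markov's inequality and Lemma 4(b), the output names $w_T$ with probability at least $1/2$. So both events occur with probability at least $1/4$. Suppose that they do.

Among the queries and the output, consider the first point in which a register names some $w_k$ with $k\ge j$. Let $x$ be any earlier query. We show that $g(\cdot;\xi)=g^{<j}(\cdot;\xi)$ near $x$.

Near $x$, for every $i\ge j$, we have $\phi(\|z^{(i)}-w_i\|^2)=0$, and a hidden reward $W_i(z^{(i)})$ vanishes. There are three ranges of the clock.

- For $t\ge2T$, both oracles vanish because $\omega=0$.
- For $2j-1\le t\le2T$, there is $i\in\{j,\dots,T\}$ with $t\in[2i-1,2i+1]$, and then $F_i=0$. The truncated gate $j$ is also zero. Every component of both oracles equals $\omega\delta t/Z$.
- For $t\le2j-1$, the true and truncated gates agree, and $\lambda_i=0$ for $i>j$. The only remaining difference is a multiple of $\lambda_j(t)\xi_j$, which vanishes near $x$ by the choice of $j$.

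All earlier answers therefore coincide, including derivatives. The run with $g^{<j}$ produces the same point, so $w_k\in\mathcal L_j$. A union bound over $(j,k)$ finishes the proof. □

### C.4 Proof of Theorem 2

(a) Let $a=4\epsilon$, let $\xi$ be Bernoulli$(\pi_0)$ with $\pi_0=(3a^2)^q$, and consider
$$g_\pm(x;\xi)=a\,(x\mp a\xi/\pi_0)\,(1,-1)$$
with the box $[-1,1]$. The noise does not depend on $x$, and its $L^p$ norm is at most $2\sqrt2a^2\pi_0^{-1/q}\le1$. So both instances lie in $\mathcal P_\nu$ for small $\epsilon$.

Here $\Psi_\pm(x)=a|x\mp a|$ and $|\mathcal G_\pm(x)|=\min\{a,2|x\mp a|\}$. Hence $|\mathcal G_+(x)|+|\mathcal G_-(x)|\ge a$ for every feasible $x$. With at most $1/(4\pi_0)$ queries, all samples are zero with probability at least $3/4$, and the two runs then have the same output. For one of the signs, $\mathbb E|\mathcal G_\pm(\bar x)|\ge3a/8>\epsilon$.

(b) Put $N=\lceil(2q+4)\log_2(1/\epsilon)\rceil$ and $T=\lfloor1/(\epsilon N^c)\rfloor$. For small $\epsilon$ we have $T\ge N^c$. Use hidden rewards with independent uniform keys.

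Suppose that $Q\le T/(8\pi)$ samples suffice. Since $\pi\ge\eta^{2q}$, we have $Q\le T^{2q+1}$. For $k\ge j$, the list $\mathcal L_j$ is independent of $w_k$, and it has at most $2(Q+1)$ entries. Averaging Lemma 5 over the keys gives
$$\tfrac14\le2T^2(Q+1)2^{-N}\le4\epsilon,$$
which is false for small $\epsilon$. Therefore
$$Q>\frac T{8\pi}\ge\frac1{16}\,T^{\,1+q+q/(1+\nu)} .\qquad\square$$

### C.5 Proof of Theorem 3

*Step 1: parameters.* Use formula rewards, with $T=N^{c_2}$ and $\epsilon=1/(TN^c)$. Then
$$\frac T{8\pi}\ge\frac{T^{2q+1}}{16\cdot18^q},$$
while the algorithm uses $\mathcal O(T^\beta N^{c\beta})$ samples. Since $\beta<2q+1$, we can fix an integer $c_2\ge c$ such that, for all large $N$, this count is at most $T/(8\pi)$ and $n,m\le\epsilon^{-\gamma}$. Lemma 5 then applies to the chain built from any $T$ uniquely satisfiable formulas in $N$ variables.

*Step 2: simulation.* The map $g^{<j}(\cdot;\xi)$ is an explicit piecewise polynomial with rational coefficients. Given $\Phi_1,\dots,\Phi_T$ and $w_1,\dots,w_{j-1}$, its derivatives up to order $s$ at a rational point can be computed exactly in polynomial time. Since $1/\epsilon$ is polynomial in $N$, the list $\mathcal L_j$ can be computed from these data and polynomially many random bits in time polynomial in $N$.

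*Step 3: one circuit.* Let $\mathcal U$ be any nonempty set of uniquely satisfiable 3-CNF formulas in $N$ variables. Draw $\Phi_1,\dots,\Phi_T$ independently and uniformly from $\mathcal U$. By Lemma 5, there are $j\le k$ with
$$\Pr[w_k\in\mathcal L_j]\ge\frac1{4T^2},$$
where the probability is over the formulas and the random bits.

By averaging, we can fix the random bits and all formulas except $\Phi_k$ so that this inequality still holds over $\Phi_k$ alone. Since $j\le k$, the keys $w_1,\dots,w_{j-1}$ are now fixed too, and we hard-wire them. We obtain a circuit that takes $\Phi_k$ as input, computes $\mathcal L_j$, and tests each entry against $\Phi_k$. It finds the satisfying assignment for at least a $1/(4T^2)$ fraction of $\mathcal U$. Its size is bounded by a polynomial in $N$ that does not depend on $\mathcal U$.

*Step 4: covering.* Viewed as sets of clauses, there are at most $2^{8N^3}$ formulas in $N$ variables. Start with all uniquely satisfiable ones, apply Step 3, remove the formulas that are solved, and repeat. After $\mathcal O(T^2N^3)$ rounds, none remains. Running all the resulting circuits gives a polynomial-size circuit that solves every uniquely satisfiable formula and outputs only verified assignments. The finitely many small values of $N$ are handled by exhaustive search.

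Finally, compose these circuits with Lemma 7. Repeat the reduction until its failure probability is below the reciprocal of the number of inputs of the given length, and fix random bits that work for all of them. This gives polynomial-size circuits for 3-SAT, so $\mathsf{NP}\subseteq\mathsf{P/poly}$. □

## References

[1] A. A. Ahmadi and G. Hall. On approximate computation of critical points. *arXiv:2601.21917*, 2026.

[2] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199, 2023.

[3] K. Balasubramanian, S. Ghadimi, and A. Nguyen. Stochastic multilevel composition optimization algorithms with level-independent convergence rates. *SIAM Journal on Optimization*, 32(2), 2022.

[4] D. Bienstock. A note on polynomial solvability of the CDT problem. *SIAM Journal on Optimization*, 26(1), 2016.

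[5] G. Blanc, C. Koch, C. Strassle, and L.-Y. Tan. Computational-statistical tradeoffs from NP-hardness. *arXiv:2507.13222*, 2025.

[6] C. Cartis, N. I. M. Gould, and Ph. L. Toint. Strong evaluation complexity bounds for arbitrary-order optimization of nonconvex nonsmooth composite functions. *arXiv:2001.10802*, 2020.

[7] E. M. Chayti and M. Fakhouri. Stochastic compositional optimization via hybrid momentum Frank–Wolfe. *arXiv:2605.15350*, 2026.

[8] X. Chen, B. Wang, M. Yang, Q. Lin, and T. Yang. Stochastic momentum methods for non-smooth non-convex finite-sum coupled compositional optimization. *arXiv:2506.02504*, 2025.

[9] S. Decatur, O. Goldreich, and D. Ron. Computational sample complexity. *SIAM Journal on Computing*, 29(3), 2000.

[10] N. Doikov and Yu. Nesterov. High-order optimization methods for fully composite problems. *SIAM Journal on Optimization*, 32(3), 2022.

[11] A. Flaxman, A. Kalai, and H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. In *Symposium on Discrete Algorithms*, 2005.

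[12] C. Han, X. Wang, P. Xu, and J. Zhang. Normalized stochastic proximal approximation methods for nonsmooth composite optimization under heavy-tailed noise. Preprint, May 2026.

[13] H. Hassani, A. Karbasi, A. Mokhtari, and Z. Shen. Stochastic conditional gradient++: (non)convex minimization and continuous submodular maximization. *SIAM Journal on Optimization*, 30(4), 2020.

[14] A. Hollender and M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. In *Conference on Learning Theory*, 2023.

[15] P. Hubáček and E. Yogev. Hardness of continuous local search: query complexity and cryptographic lower bounds. In *Symposium on Discrete Algorithms*, 2017.

[16] F. Hübler, I. Fatkhullin, and N. He. From gradient clipping to normalization for heavy tailed SGD. In *International Conference on Artificial Intelligence and Statistics*, 2025.

[17] K.-I Ko. On self-reducibility and weak P-selectivity. *Journal of Computer and System Sciences*, 26(2), 1983.

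[18] J. Krajíček, P. Pudlák, and G. Takeuti. Bounded arithmetic and the polynomial hierarchy. *Annals of Pure and Applied Logic*, 52, 1991.

[19] K. G. Murty and S. N. Kabadi. Some NP-complete problems in quadratic and nonlinear programming. *Mathematical Programming*, 39, 1987.

[20] S. Shalev-Shwartz, O. Shamir, and E. Tromer. Using more data to speed-up training time. In *International Conference on Artificial Intelligence and Statistics*, 2012.

[21] Q. Tran-Dinh, N. Pham, and L. Nguyen. Stochastic Gauss-Newton algorithms for nonconvex compositional optimization. In *International Conference on Machine Learning*, 2020.

[22] L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47, 1986.

[23] Y. Wu and B. Grimmer. Some unified theory for variance reduced prox-linear methods. *arXiv:2412.15008*, 2024.

[24] J. Zhang, S. P. Karimireddy, A. Veit, S. Kim, S. Reddi, S. Kumar, and S. Sra. Why are adaptive methods good for attention models? In *Advances in Neural Information Processing Systems*, 2020.

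[25] J. Zhang and L. Xiao. Stochastic variance-reduced prox-linear algorithms for nonconvex composite optimization. *Mathematical Programming*, 195, 2022.
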